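\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{\mathord\uparrow}
\newcommand{\nim}{\mathord\ast}

\begin{document}

\title{Rational Mean Values and an Exact\\ Dutch Book Theorem for Short Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harremo\"es proved a Dutch Book Theorem for finite tables of payoffs that are short combinatorial games. It does not decide the case of mean value zero. We show that the mean value has an additive, strictly increasing surreal refinement that vanishes only on games of finite order and has rational coefficients at every infinitesimal scale. We then give a Dutch Book Theorem with two exclusive cases, in which the refined mean may depend on the outcome. Rational coefficients suffice if every portfolio game has a multiple comparable with zero, but they do not suffice in general. Finally, the possible sets of Dutch books are exactly the recursively enumerable convex sets of rational portfolios.
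\end{abstract}

\noindent\textbf{Keywords.} Combinatorial game, Dutch Book Theorem, mean value, surreal number, thermograph.

\section{Introduction}

Most bets are settled in money, but a bet can also be settled by playing a board game. P.~Harremo\"es \cite{Harremoes} asked what becomes of the Dutch Book Theorem when the payoffs are short combinatorial games. His method is to replace each game by its mean value. The resulting theorem has three overlapping cases: Dutch book, positive mean and zero mean. A game of mean zero may be a sure win or a sure loss, so the theorem does not characterize coherence, and it gives no information when all payoffs are infinitesimal. He observed that one may measure infinitesimal games against the game $\up$ instead of $1$, but that a new zero case then appears.

Mean values go back to J.~Milnor \cite{Milnor} and O.~Hanner \cite{Hanner}, and J.~Conway computed them by thermographs \cite{Conway}. The scale of $\up$ is the subject of the atomic weight calculus \cite{WW}. On both scales the means are rational, but there are infinitely many smaller scales. D.~Moews \cite{Moews} determined the short games as an abstract group, together with their partially ordered cyclic subgroups. J.~Lurie \cite{Lurie} proved that every partially ordered Abelian group can be represented by games if these are not required to be short.

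In decision theory, orders with infinitesimals are treated by lexicographic separation \cite{HW}. A.~P.~Pedersen and S.~A.~Alexander \cite{PA} represent coherent preferences by power series with real coefficients, and incomplete preferences are known to call for state-dependent utilities \cite{Nau}. These methods apply to any ordered vector space. For that reason they cannot tell which coefficients, or which sets of Dutch books, arise from short games.

We prove the following results.
\begin{itemize}
\item A single refinement of the mean value detects every positive short game and is rational on all scales (Theorem \ref{ThmMean}). Consequently the mean of one short game in units of another is rational whenever it exists.

\item A finite table of short games is coherent if and only if all its bets have non-negative expectation for a surreal probability vector and suitable refined means, one for each outcome (Theorem \ref{ThmDutch}). Rational coefficients suffice under a comparability assumption, which cannot be dropped.

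\item The sets of Dutch books of such tables are exactly the recursively enumerable convex sets of rational portfolios (Corollary \ref{CorSets}). All of them occur with one outcome and payoffs of mean zero.
\end{itemize}

The separation step in Theorem \ref{ThmDutch} is classical. The new work lies in the rationality theorem and in the construction of games with a prescribed set of Dutch books.

\section{Stops and thermographs}

We collect the facts that we need from \cite{Conway,WW,Siegel}. All games are short, and $\N$ includes $0$. We write $G^L$ and $G^R$ for typical options of $G$. Recall that $G\geq0$ means that Left wins when Right starts.

Every game has a \emph{Left stop} $L(G)$ and a \emph{Right stop} $R(G)=-L(-G)$. If $G$ equals a number, both stops are that number. Otherwise $L(G)=\max R(G^L)$ and $R(G)=\min L(G^R)$. For all games
\begin{align}
R(G^L)&\leq L(G), & R(G)&\leq L(G^R),\label{stop1}\\
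L(G+H)&\leq L(G)+L(H), & R(G+H)&\leq R(G)+L(H).\label{stop2}
\end{align}
Adding a number to $G$ shifts both stops by that number. A game is less than every number above its Left stop and greater than every number below its Right stop. It is infinitesimal if and only if both stops are $0$. It follows from (\ref{stop1}) that $G$ is not a number if $\max R(G^L)>\min L(G^R)$, and that $G$ is infinitesimal if both these quantities are $0$.

The \emph{mean value} $\mu$ is an additive, order-preserving map to the dyadic fractions. It satisfies $R(G)\leq\mu(G)\leq L(G)$, and the games $nG-n\mu(G)$ lie between two integers that do not depend on $n$.

The \emph{thermograph} of $G$ consists of two walls $l_G(s)$ and $r_G(s)$, defined for $s\geq0$. If $G$ is a number, both are constantly $G$. Otherwise one forms the scaffolds
\[
\lambda(s)=\max r_{G^L}(s)-s,\qquad \rho(s)=\min l_{G^R}(s)+s .
\]
The first is non-increasing and starts at $L(G)$. The second is non-decreasing and starts at $R(G)$. They meet, their common value is $\mu(G)$, and the walls are $l_G=\max(\lambda,\mu(G))$ and $r_G=\min(\rho,\mu(G))$. Adding a number to $G$ shifts the walls by that number.

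We also use two families of infinitesimals. The nimbers $\nim j$ are their own negatives, and the sum of two different nimbers is a non-zero nimber. The \emph{tiny} games $\tau_r=\{0\mid\{0\mid-r\}\}$, $r>0$, are positive and satisfy $n\tau_2<\tau_1$ for all $n\in\N$.

\section{Rational mean values}

\begin{definition}
Let $\Gamma$ be a group of short games that contains $1$. A \emph{mean} on $\Gamma$ is an additive map $\nu$ from $\Gamma$ to the surreal numbers such that $\nu(1)=1$ and $\nu(G)\geq0$ whenever $G\geq0$. It is \emph{strict} if $\nu(G)>0$ whenever $G>0$.
\end{definition}

Since $nG-n\mu(G)$ is bounded, every mean is infinitesimally close to $\mu$. It is pointed out in \cite{Harremoes} that an infinitesimal short game lies below every positive surreal number, which seems to force its mean to be zero. This does not affect us, because we only require a mean to respect comparisons between short games.

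\begin{theorem}\label{ThmMean}
There is a strict mean $\nu$ on the group of all short games such that every value is a finite sum
\[
\nu(G)=\mu(G)+\sum_j c_j\,\omega^{-y_j}
\]
with rational coefficients $c_j$ and positive rational exponents $y_j$. Moreover, $\nu(G)=0$ only if $nG=0$ for some $n\geq1$.
\end{theorem}

An additive surreal-valued map must vanish on games of finite order, so the kernel is as small as possible. Shortness is essential, as the games $1$ and $\sqrt2$ show.

To prove the theorem we connect $\mu$ to an approximate strict mean by a path of approximate means. The path will be a polygon with rational directions, and these directions give the coefficients.

Let $S$ be a finite set of game trees that is closed under taking options, and let $\varphi$ be a function on $S$ with dyadic values. By a \emph{sum} we mean a formal sum $x=G_1+\dots+G_n$ of members of $S$. For any function $f$ on $S$ we put $f(x)=\sum f(G_i)$. We call $f$ \emph{$N$-monotone} if $f(x)\geq0$ for every sum $x\geq0$ with at most $N$ terms.

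For a dyadic $t\geq0$ we define games $G^t$, $G\in S$, by recursion. Put
\[
\alpha=\max R\big((G^L)^t\big)-t,\qquad \beta=\min L\big((G^R)^t\big)+t,
\]
where an empty maximum is $-\infty$ and an empty minimum is $+\infty$. If $\alpha>\beta$ we call $G$ \emph{hot} and put
\[
G^t=\big\{(G^L)^t-t\ \big|\ (G^R)^t+t\big\}.
\]
This game is not a number. If $\alpha\leq\beta$ we let $G^t$ be the number in $[\alpha,\beta]$ that is closest to $\varphi(G)$. Finally we put
\[
\varphi_t(G)=\mu(G^t).
\]
The recursion resembles cooling and the atomic weight calculus. The difference is that $\varphi$ makes the choice whenever the options leave room for one.

\begin{lemma}\label{LemMono}
If $\varphi$ is $N$-monotone, then so is $\varphi_t$.
\end{lemma}

\begin{proof}
For a sum $x=\sum G_i$ write $x^t=\sum G_i^t$. An option of $x$ is a sum with the same number of terms. We first show that every Left option satisfies
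\begin{equation}\label{left}
R\big((x^L)^t\big)-t\leq L(x^t).
\end{equation}
Let the move be made in the term $G$, and write $x^t=G^t+Y$. If $G$ is hot, then $(x^L)^t-t$ is a Left option of $x^t$, and (\ref{stop1}) applies. Otherwise $G^t$ is a number not less than $R((G^L)^t)-t$, so by (\ref{stop2})
\[
L(x^t)=G^t+L(Y)\geq R\big((G^L)^t\big)+L(Y)-t\geq R\big((x^L)^t\big)-t .
\]

Next we show that either $x^t$ is a number and $x^t\geq\varphi(x)$, or some Right option satisfies
\begin{equation}\label{right}
L\big((x^R)^t\big)+t\leq R(x^t).
\end{equation}
Suppose first that no term is hot and that $x^t<\varphi(x)$. Then $G^t<\varphi(G)$ for some term $G$. For this term $G^t=\beta=L((G^R)^t)+t$ for some option $G^R$. The other summands of $x^t$ are numbers, so (\ref{right}) holds.

Suppose instead that some term is hot, and let $Y$ be the sum of the games $G_i^t$ over the hot terms. Since $x^t-Y$ is a number, it suffices to find a Right option with $L(Y^R)\leq R(Y)$. If $Y$ is not a number, one exists by the definition of stops. If $Y$ is a number, take one of its summands $H$ and an option with $L(H^R)=R(H)$. Then
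\[
L\big(H^R+(Y-H)\big)\leq R(H)+L(Y-H)=Y=R(Y).
\]

We now prove that $R(x^t)\geq0$ for every sum $x\geq0$ with at most $N$ terms, by induction on the total height of the terms. If $x^t$ is a number and $x^t\geq\varphi(x)$, this follows from the assumption on $\varphi$. Otherwise choose $x^R$ as in (\ref{right}). Left has a reply $x^{RL}\geq0$, and (\ref{right}), (\ref{left}) and the induction hypothesis give
\[
R(x^t)\geq L\big((x^R)^t\big)+t\geq R\big((x^{RL})^t\big)\geq0 .
\]
Hence $\varphi_t(x)=\mu(x^t)\geq R(x^t)\geq0$.
\end{proof}

\begin{lemma}\label{LemPath}
For every game tree $G$ there is a finite set $D_G\subset\Q$, independent of $S$ and $\varphi$, such that $t\mapsto\varphi_t(G)$ extends to a continuous function on $[0,\infty)$ with finitely many linear pieces, all with slopes in $D_G$. For large $t$ we have $\varphi_t=\varphi$. If $\varphi(G)=G$ whenever $G\in S$ equals a number, then $\varphi_0=\mu$.
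\end{lemma}

\begin{proof}
The mean value and the walls $\tilde l_G,\tilde r_G$ of $G^t$ satisfy the recursion
\begin{equation}\label{rec}
\begin{aligned}
\lambda(s)&=\max\tilde r_{G^L}(s)-t-s,\qquad \rho(s)=\min\tilde l_{G^R}(s)+t+s,\\
\varphi_t(G)&=\operatorname{median}\Big(\sup_{s\geq0}\min(\lambda,\rho),\ \varphi(G),\ \inf_{s\geq0}\max(\lambda,\rho)\Big),\\
\tilde l_G&=\max(\lambda,\varphi_t(G)),\qquad \tilde r_G=\min(\rho,\varphi_t(G)).
\end{aligned}
\end{equation}
Indeed, if $G$ is hot, then $\lambda$ and $\rho$ are the scaffolds of $G^t$, and the supremum and the infimum both equal their meeting value. Otherwise $\lambda\leq\lambda(0)=\alpha\leq\beta=\rho(0)\leq\rho$. The supremum is then $\alpha$, the infimum is $\beta$, and both walls are constantly $G^t$.

The recursion makes sense for all real $t\geq0$ and real-valued $\varphi$. By induction, $\varphi_t(G)$ and the walls are Lipschitz functions of $t$, uniformly in $s$. It also defines $\varphi_t(G)$, as a function of $t$ and of the values of $\varphi$ on the positions of $G$, by a first-order formula in $(\R,+,-,0,<)$. This structure has quantifier elimination \cite{Marker}. Hence the domain is a finite union of convex sets, on each of which the function is a linear form with rational coefficients. Let $D_G$ consist of the coefficients of $t$ in these forms.

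If $t\geq2\max|\varphi|$, induction gives $\alpha\leq\varphi(G)\leq\beta$ and $G^t=\varphi(G)$.

For $t=0$ we check by induction that (\ref{rec}) returns the mean and the walls of $G$ itself. If $G$ is a number, then $\lambda(0)\leq G\leq\rho(0)$ by (\ref{stop1}), and the median is $\varphi(G)=G$. If $G$ is not a number, then $\lambda$ and $\rho$ are its scaffolds, and the median is $\mu(G)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMean}]
Let $V$ be the tensor product of $\Q$ with the group of short games. A game has image $0$ in $V$ exactly when it has finite order. Let $S$ be a finite set of game trees that contains $1$ and is closed under options and negation, and let $V_S$ be its span in $V$.

Call a total order on $V_S$ \emph{admissible} if positive games are positive in it, and if it is the lexicographic order given by linear forms $d_0=\mu,d_1,\dots,d_r$ with $d_j(G)\in D_G$ for all $j\geq1$ and $G\in S$. Deleting a form that has already occurred does not change the order, so there are only finitely many admissible orders. We show that there is at least one.

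Fix $N\geq1$ and consider the finitely many sums with at most $N$ terms. Adding positive games gives a positive game, which has infinite order. By Gordan's theorem of the alternative, some real linear form $\varphi$ on $V_S$ is therefore positive on all those sums that are positive. Normalize it so that $\varphi(1)=1$. Among the forms with this normalization, those that are dyadic on $S$ are dense, because $\mu$ is one of them. After a small perturbation we may thus assume that $\varphi$ is dyadic on $S$ and non-zero on each of the sums that has infinite order. It is $N$-monotone, and by linearity it fixes the numbers in $S$.

By Lemma \ref{LemPath}, $t\mapsto\varphi_t$ is a polygonal path in $\R^S$ from $d_0=\mu$ to $\varphi$. Let $d_1,\dots,d_r\in\prod_{G\in S}D_G$ be its successive slopes. For every sum $x$ with at most $N$ terms:
\begin{itemize}
\item[(a)] if $x\geq0$, then $(d_0(x),\dots,d_r(x))$ is lexicographically non-negative, because $\varphi_t(x)\geq0$ for all $t$ by Lemma \ref{LemMono} and continuity;
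\item[(b)] if $x$ has infinite order, then $(d_0(x),\dots,d_r(x))\neq0$, because $\varphi(x)\neq0$.
\end{itemize}
Both properties survive the deletion of repetitions from the sequence $(d_j)$. After this deletion only finitely many sequences are possible, so one of them occurs for infinitely many $N$. That sequence satisfies (a) and (b) for all sums.

The construction is symmetric in Left and Right, so $d_j(-G)=-d_j(G)$. If a sum $x$ equals $0$ as a game, then (a) applied to $x$ and $-x$ gives $d_j(x)=0$ for all $j$. Hence the $d_j$ define linear forms on $V_S$, and by (a) and (b) they give an admissible order.

Now exhaust all short game trees by such sets $S_1\subset S_2\subset\cdots$. An admissible order for $S_{i+1}$ restricts to an admissible order for $S_i$. K\"onig's lemma yields a total order on $V$ that is admissible on every $V_{S_i}$.

On a subspace of dimension $n$ this order is lexicographic with respect to rational forms. Each form lowers the dimension of the common kernel by at most one, so the subspace has exactly $n$ Archimedean classes of non-zero elements. Write the kernel of $\mu$ in $V$ as the union of a chain $0=W_0\subset W_1\subset\cdots$ with $\dim W_j=j$. Choose a positive $u_j\in W_j$ in the class that $W_{j-1}$ does not meet. Then $1,u_1,u_2,\dots$ is a basis of $V$. Its members lie in distinct classes, of which the class of $1$ is the largest.

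Choose distinct positive rationals $y_j$ one at a time, so that $y_i<y_j$ exactly when $u_i>u_j$. The linear map with $\nu(1)=1$ and $\nu(u_j)=\omega^{-y_j}$ is an order embedding of $V$, since on both sides the sign of a linear combination is the sign of its dominant term. This is the required mean.
\end{proof}

\section{An exact Dutch Book Theorem}

We use the setting of \cite{Harremoes}. There are finite non-empty sets $A$ of outcomes and $B$ of bookmakers. If the outcome is $a$, then Alice plays Left against bookmaker $b$ in the short game $G(a,b)$. A \emph{portfolio} is a non-zero vector $n\in\N^B$, and its \emph{portfolio games} are
\[
G_n(a)=\sum_{b\in B}n_b\,G(a,b),\qquad a\in A .
\]
The portfolio is a \emph{Dutch book} if $G_n(a)<0$ for all $a$. The payoff function is \emph{coherent} if it has no Dutch book.

We call $n$ a \emph{weak Dutch book} if, for every $a$, no positive multiple of $G_n(a)$ is $\geq0$. This means that the bookmakers win every multiple when they have the first move.

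\begin{definition}
Let $\Gamma$ be the group generated by $1$ and the payoffs. A \emph{certificate} consists of a surreal probability vector $(p_a)_{a\in A}$ and means $\nu_a$ on $\Gamma$, such that $\nu_a$ is strict for at least one $a$ with $p_a>0$, and
\[
\sum_{a\in A}p_a\,\nu_a\big(G(a,b)\big)\geq0\qquad\text{for all }b\in B .
\]
It is a certificate \emph{over} a field if that field contains the $p_a$ and all values of the $\nu_a$.
\end{definition}

We write $\eps=1/\omega$.

\begin{theorem}\label{ThmDutch}
For a payoff function on a finite set $A\times B$ with short games as values, exactly one of the following holds:
\begin{enumerate}
\item There is a Dutch book.
\item There is a certificate.
\end{enumerate}
In the second case there is a certificate over $\R(\eps)$. If there is no weak Dutch book, then there is a certificate over $\Q(\eps)$. In particular this is so if the payoff function is coherent and every portfolio game has a positive multiple that is comparable with $0$.
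\end{theorem}

\begin{proof}
A certificate gives $\sum_ap_a\nu_a(G_n(a))\geq0$ for every portfolio. For a Dutch book this sum is negative, so the cases exclude each other.

Let $W=\Q\otimes\Gamma$, and let $K\subset W^A$ be the cone of non-negative rational combinations of the vectors $G(\cdot,b)$. We treat the two existence claims together, using a convex cone $D\subset W$ that contains the positive games and omits $0$.
\begin{itemize}
\item If there is no Dutch book, let $D$ consist of the positive rational multiples of positive games.
\item If there is no weak Dutch book, let $D=\{v:\nu(v)>0\}$, with $\nu$ from Theorem \ref{ThmMean}.
\end{itemize}
The convex cone $Z=K+D^A$ omits $0$. Otherwise some portfolio has $-G_n(a)\in D$ for all $a$. With the first choice of $D$ a multiple of $n$ is then a Dutch book, and with the second $n$ is a weak Dutch book.

We apply lexicographic separation, as in \cite{HW}. A rational system of linear inequalities with a real solution has a rational one, so $0$ is not in the real convex hull of $Z$. Hence some non-zero real linear form $\psi_0$ is non-negative on $Z$. Repeat the argument for the part of $Z$ in the rational subspace on which $\psi_0$ vanishes, and continue until no point of $Z$ remains. The dimension drops at each step. Extending the forms to $W^A$, we get a linear map
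\[
f=\psi_0+\eps\psi_1+\dots+\eps^r\psi_r
\]
that is positive on $Z$.

With the second choice of $D$ the forms can be taken rational. By Theorem \ref{ThmMean}, $D$ is then a finite Boolean combination of rational half-spaces. By elimination of variables the same holds for $Z$ and for its intersections with rational subspaces. At each step the closure of the remaining cone is therefore a rational polyhedral cone. It is not the whole subspace under consideration, so it lies in a rational half-space of that subspace.

Choose $d^*\in D^A$ for which the exponent $j$ of the leading power of $\eps$ in $f(d^*)$ is largest, and delete from $f$ all terms with exponents above $j$. Then $f$ is still positive on $D^A$, and it is non-negative on $Z$. If $f(v)<0$, we now have $f(Nv+d^*)<0$ for large $N$. Hence $f(v)\geq0$ whenever $Nv+d^*\in Z$ for all $N\geq1$. This applies to $v\in K$, and to vectors with one coordinate in $D$ and the others zero.

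Write $f(v)=\sum_af_a(v_a)$. We have shown that every $f_a$ is non-negative on $D$ and that $\sum_af_a(G(a,b))\geq0$ for all $b$. Some $f_a$ is positive on all of $D$, for otherwise $f$ would vanish at a point of $D^A$. Put
\[
p_a=\frac{f_a(1)}{\sum_{a'}f_{a'}(1)},\qquad \nu_a=\frac{f_a}{f_a(1)} .
\]
If $f_a(1)=0$, then $f_a=0$ because every short game lies between two integers, and we take $\nu_a=\mu$ instead. This is a certificate over the stated field.

Finally, under the comparability assumption every weak Dutch book has a multiple that is a Dutch book.
\end{proof}

The real parts of the $p_a$ form a probability vector under which the ordinary mean values $\mu(G(\cdot,b))$ have non-negative expectation. This is the consequence of coherence on which the theorem in \cite{Harremoes} rests. The infinitesimal terms make the condition sufficient as well.

\begin{example}
The mean must be allowed to depend on the outcome. Take two outcomes and the two bets $(1,-1)$ and $(-2\up,\up)$. If $n_1>0$ the first portfolio game is positive, and if $n_1=0$ the second is, so the table is coherent. A common strict mean would require $p_1\geq p_2$ and $p_2\geq2p_1$, which is impossible. A certificate is given by $p=(1/2,1/2)$, $\nu_1(\up)=\eps$ and $\nu_2(\up)=2\eps$.
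\end{example}

\section{Sets of Dutch books}

We now determine what can happen in the case of mean zero. Convexity is understood with rational coefficients. For games $G_1,\dots,G_k$ and $x\in\Z^k$ we write $G(x)=\sum x_iG_i$.

\begin{theorem}\label{ThmCone}
Let $C\subset\Q_{\geq0}^k$ be a recursively enumerable convex cone containing $0$. There are infinitesimal short games $G_1,\dots,G_k$ such that, for every $x\in\Z^k$, some positive multiple of $G(x)$ is $\geq0$ if and only if $x\in C$.
\end{theorem}

We first need games that store a vector. For $j=1,\dots,d$ put
\[
T_j=3+\nim j,\qquad X_j=\{0\mid\{0\mid-T_j\}\},
\]
and write $X(y)=\sum y_jX_j$ for $y\in\Z^d$. Since $0<X_j\leq\tau_2$, every $X(y)$ is infinitesimal and at most $\tau_1$.

\begin{lemma}\label{LemStore}
$X(y)\geq0$ if and only if all coordinates of $y$ are non-negative.
\end{lemma}

\begin{proof}
Sufficiency is clear. Let $y$ have a negative coordinate. We use induction on the sum of its positive coordinates. If there are none, then $X(y)<0$. If $y_i>0$, Right moves to $\{0\mid-T_i\}+X(y-e_i)$.

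Left's reply to $X(y-e_i)$ loses by induction. If she moves in a term $X_j$, Right moves to $-T_i$ plus an infinitesimal and wins. Her remaining possibility is to move a term $-X_j$ to $\{T_j\mid0\}$, where $j\neq i$. Right then moves to a position that is at most
\[
-3+\nim i+\{T_j\mid0\}+\tau_1 ,
\]
and we check that this game is $\leq0$. If Left moves in $\nim i$ or $\tau_1$, Right moves $\{T_j\mid0\}$ to $0$ and leaves a negative game. Otherwise she moves to $\nim m+\tau_1$ with $m\neq0$, and Right answers with $\nim m+\{0\mid-1\}$. Whichever of these two terms Left moves in, Right wins by moving in the other.
\end{proof}

Next we turn $C$ into a game on vectors. Games on vectors have been used to simulate computations before \cite{LW}, and we borrow from \cite{LMSS} the idea of checking a zero test by branching.

We use a nondeterministic machine with finitely many states and finitely many counters, which hold non-negative integers. Each instruction leads from a state $q$ to a \emph{different} state $q'$. It does nothing, increments a counter, decrements a positive counter, tests that a counter is zero, or prints a letter $i\in\{1,\dots,k\}$. A run starts in the state $q_0$ with all counters zero. It is \emph{complete} if all counters are zero at its end. Its \emph{output} is the vector that counts the printed letters. With $|v|=\sum v_i$, there is a machine with the following properties.
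\begin{itemize}
\item[(M1)] The output of every complete run lies in $C$.
\item[(M2)] There is an integer $\kappa\geq1$ such that, for every non-zero $v\in C\cap\Z^k$ and all large $N$, some complete run has output $Nv$ and length at most $\kappa N|v|$. This run can be prolonged indefinitely by instructions that do nothing.
\end{itemize}
Indeed, the machine first increments a flag counter. It guesses $v$, keeps a copy, and runs a counter program that halts exactly when $v\in C$ \cite{Minsky}. It then prints $v$ any number of times. Each repetition takes $O(k+|v|)$ steps, in which the entries are moved to a spare counter and back. Finally it clears all counters, the flag last, and enters an idle cycle of two states. The time spent outside the printing loop does not depend on $N$.

For every counter $c$ add two new states $s_c$ and $s'_c$. The \emph{entry states} are $q_0$ and the $s_c$, so there are at least two. The space $\Z^d$ has one coordinate for each state, coordinates $c$ and $\bar c$ for each counter, and coordinates $i$ and $\bar\imath$ for each letter. The state coordinates and the coordinates $c$ are \emph{hard}. The coordinates $\bar c$, $i$ and $\bar\imath$ are \emph{soft}.

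Put $m=4\kappa$ and $z_i=e_i-e_{\bar\imath}$. Let $w$ have the entry $2(m+1)$ in every soft coordinate and $0$ elsewhere. Let $w_c$ be $w$ with the entry at $\bar c$ replaced by $0$. A \emph{rule} is one of the following sets of vectors.
\begin{itemize}
\item An instruction $q\to q'$ other than a test gives $\{e_{q'}-e_q+\delta,\ w\}$. Here $\delta$ is $0$, $e_c-e_{\bar c}$, $e_{\bar c}-e_c$ or $-mz_i$, according as the instruction does nothing, increments $c$, decrements $c$ or prints $i$.
\item A test $q\to q'$ of the counter $c$ gives $\{e_{q'}-e_q,\ e_{s_c}-e_q,\ w\}$.
\item Each counter $c$ gives $\{e_{s'_c}-e_{s_c}+w_c,\ w\}$ and $\{e_{s_c}-e_{s'_c}+w_c,\ w\}$.
\end{itemize}

The \emph{vector game} starts with a non-zero supply $x\in\N^k$ and with $y=0\in\Z^d$. To \emph{spend} a unit is to lower some positive $x_i$ by one and add $z_i$ to $y$. A round has three steps.
\begin{enumerate}
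\item Right spends a unit and adds $e_q$ to $y$, for an entry state $q$ of his choice.
\item As often as she wishes while the supply lasts, Left spends a unit and names a rule. Each time Right adds a member of that rule to $y$.
\item Left subtracts $e_q$ from $y$, for a state $q$ of her choice.
\end{enumerate}
The game stops when a round ends with the supply exhausted. Left wins if all coordinates of $y$ are then non-negative.

The vector $w$ lets Right refuse an instruction at a price. The price helps Left in the soft coordinates, but it cannot repair a hard one.

\begin{lemma}\label{LemVector}
If $x\notin C$, then Right wins the vector game. If $v\in C\cap\Z^k$ is non-zero and $N$ is large, then Left can win from $x=mNv$ in a single round.
\end{lemma}

\begin{proof}
Let $x\notin C$. If a hard coordinate ever becomes negative, Right keeps it negative and wins. He does so by choosing $w$ from every rule and by opening later rounds at an entry state different from that coordinate. Until this happens he never chooses $w$.

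We may therefore assume that the hard coordinates stay non-negative. The state coordinates have sum $1$ during a round and sum $0$ between rounds, so during a round they mark a single current state. Left can only name rules that leave the current state, and she cannot decrement an empty counter.

Right opens rounds at $q_0$ and lets tests pass, until some counter $c$ is positive when it is tested or when a round begins. At that moment he chooses the state $s_c$, and he opens all later rounds at $s_c$. Then $y_{\bar c}=-y_c<0$. This coordinate never changes again, since only the two rules for $s_c$ and $s'_c$ can be named, so Right wins.

If that moment never comes, every round is a run, and all rounds but the last are complete. Suppose Left wins. Since $y_{\bar c}=-y_c$, the last run is complete too. Since $y_{\bar\imath}=-y_i$, both vanish, so the initial supply is $m$ times the total output. By (M1) it lies in $C$, a contradiction.

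Now let $x=mNv$ and $n=|x|\geq4$. By (M2) there is a complete run with output $Nv$ and length at most $n/4$. Left spends all $n-1$ remaining units in the first round. In a machine state she names the next instruction of the prolonged run, repeating it if Right chooses $w$. In a state $s_c$ or $s'_c$ she names the rule that leaves it. At the end she subtracts the current state. All hard coordinates stay non-negative.

If the run is completed, the contributions other than $w$ cancel in every soft coordinate, and Left wins. If it is not completed, at least $n-1-n/4\geq n/2$ of Right's choices have added $w$ or $w_c$. These contribute at least $(m+1)n$ to every soft coordinate, except possibly to $\bar c$ if play has entered $s_c$. The other contributions to any soft coordinate total at least $-(m+1)n$. Finally, if play has entered $s_c$, the counter $c$ was zero at that moment, so $y_{\bar c}\geq0$ as well.
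\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmCone}]
For every letter $i$ and every rule $F$ define
\begin{align*}
H&=\big\{X(-e_q):q\text{ a state}\ \big|\ -5\big\},\\
K_{i,F}&=\big\{11\ \big|\ X(z_i+u):u\in F\big\},\\
G_i&=\big\{K_{i,F}:F\text{ a rule}\ \big|\ H+X(z_i+e_q):q\text{ an entry state}\big\}.
\end{align*}
We have $L(H)=0$, $R(H)=-5$ and $R(K_{i,F})=0$, so each $G_i$ is infinitesimal.

Let $x\in\N^k$ and $y\in\Z^d$, and let $x^{(i)}$ denote $x$ with $x_i$ lowered by one. We claim that Left, moving first, wins $H+G(x)+X(y)$ if and only if one of the following holds:
\begin{itemize}
\item[(i)] $G(x)+X(y-e_q)\geq0$ for some state $q$;
\item[(ii)] for some $i$ with $x_i>0$ and some rule $F$, Left, moving first, wins the game $H+G(x^{(i)})+X(y+z_i+u)$ for every $u\in F$.
\end{itemize}
Condition (i) says that she has a winning move in $H$. A move in a term $\pm X_j$ leaves $H$ plus a game less than $4$, and Right wins by moving $H$ to $-5$. It remains to consider a move from $G_i$ to $K_{i,F}$. If Right answers outside $K_{i,F}$, the rest of the position has Right stop at least $-10$, and Left wins by moving $K_{i,F}$ to $11$. His answers inside $K_{i,F}$ lead to the games in (ii). This proves the claim.

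Let $x\in\N^k$ be non-zero. Right's moves in the games $G_i$ correspond to step 1 of a round, condition (ii) to step 2, and condition (i) to step 3. If $G(x)\geq0$, the claim lets Left play the vector game so that $G(x')+X(y)\geq0$ after every round, where $x'$ is the remaining supply. She then wins by Lemma \ref{LemStore}, so $x\in C$ by Lemma \ref{LemVector}. Conversely, if she can win the vector game in a single round, the claim gives her a winning answer to every Right move in $G(x)$, so $G(x)\geq0$. By Lemma \ref{LemVector}, the assertion of the theorem therefore holds for all $x\in\N^k$.

It remains to deal with negative coordinates. Let $J$ be the invertible linear map on $\Q^{k+2}$ that adds the sum of all coordinates to each coordinate. Apply the construction to the cone
\[
C_1=J\big(C\times\Q^2_{\geq0}\big).
\]
This cone contains two independent vectors, and its non-zero points have only positive coordinates. Let $C'$ be the convex cone of rational vectors that have a positive integral multiple $x$ with $G(x)\geq0$. We have shown that $C'\cap\Q_{\geq0}^{k+2}=C_1$.

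Suppose that $y\in C'$ has a negative coordinate, and choose $v\in C_1$ linearly independent of $y$. The segment from $v$ to $y$ meets the boundary of the orthant in a non-zero rational point of $C'$. This point lies in $C_1$, which is impossible. Hence $C'=C_1$, and the games $G(Je_1),\dots,G(Je_k)$ have the required property.
\end{proof}

For a non-zero $x\in C$ the multiple in Theorem \ref{ThmCone} is strictly positive, since otherwise $-x\in C$.

The \emph{Dutch set} of a payoff function is the set of rational probability vectors on $B$ that are proportional to a Dutch book.

\begin{corollary}\label{CorSets}
A set of rational probability vectors on a finite set $B$ is the Dutch set of a finite table of short games if and only if it is convex and recursively enumerable. One outcome and infinitesimal payoffs suffice.
\end{corollary}

\begin{proof}
Sums of Dutch books are Dutch books, and it can be decided whether a given portfolio is one. This gives necessity. For the converse, apply Theorem \ref{ThmCone} to the cone spanned by the set, and let bookmaker $b$ offer $-G_b$.
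\end{proof}

With real payoffs the Dutch set is cut out by finitely many linear inequalities. With short games and three bookmakers it can be the set of rational points of a disc.

\begin{example}
Rational coefficients do not always suffice in Theorem \ref{ThmDutch}. Put
\[
\ell(x)=(\sqrt2-1)x_1-\sqrt2\,x_2+x_3,\qquad C=\{0\}\cup\{x\in\Q^3_{\geq0}:\ell(x)>0\},
\]
and take $G_1,G_2,G_3$ from Theorem \ref{ThmCone}. Consider one outcome and the three bets $G_1$, $G_3$ and $-G_1-G_2-G_3$. Every portfolio game is of the form $G(x)$ with $\ell(x)\geq0$, so the table is coherent.

A certificate is a strict mean $\nu$ that is non-negative on the bets. Divide the numbers $\nu(G_i)$ by their largest absolute value and take real parts. This gives a non-zero real linear form that is non-negative on $C$ and non-positive at $(1,1,1)$. Near that point the closure of $C$ is the half-space $\ell\geq0$, and $\ell(1,1,1)=0$. The form is therefore a positive multiple of $\ell$. Thus $\nu(G_2)/\nu(G_3)$ has real part $-\sqrt2$ and does not lie in $\Q(\eps)$.
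\end{example}

\section{Other units}

The ordinary mean value measures a game against $1$, and the atomic mean value measures it against $\up$. We can now treat all units. Let $U>0$ and $G$ be short games with $-mU\leq G\leq mU$ for some $m\in\N$. The \emph{lower} and \emph{upper mean} of $G$ in the unit $U$ are
\[
\sup\{p/q:pU\leq qG\}\qquad\text{and}\qquad\inf\{p/q:qG\leq pU\},
\]
where $p$ and $q$ are integers and $q\geq1$. They play the role of a buying and a selling price.

\begin{theorem}\label{ThmUnit}
Real numbers $\alpha$ and $\beta$ are the lower and upper mean of such a pair of short games if and only if one of the following holds:
\begin{enumerate}
\item $\alpha=\beta$, and this number is rational.
\item $\alpha<\beta$, where $\alpha$ is the supremum of a recursively enumerable set of rationals and $\beta$ is the infimum of such a set.
\end{enumerate}
\end{theorem}

\begin{proof}
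Take $\nu$ from Theorem \ref{ThmMean}. The quotient $\nu(G)/\nu(U)$ lies between $-m$ and $m$, and its real part lies between the lower and the upper mean. This real part is a quotient of two coefficients, so it is rational. The two sets in the definition are recursively enumerable. This proves necessity.

The first case is realized by integers. In the second case let
\[
C=\{0\}\cup\{x\in\Q^2:x_1+\alpha x_2>0\text{ and }x_1+\beta x_2>0\}.
\]
Only the first inequality matters for $x_2\geq0$, and only the second for $x_2<0$. Hence $C$ is recursively enumerable. Choose rationals $\alpha<r<r'<\beta$. A suitable multiple of the map $x\mapsto(x_1+rx_2,\ x_1+r'x_2)$ is integral and injective, and it sends $C$ into $\Q^2_{\geq0}$.

Applying Theorem \ref{ThmCone} to the image, we obtain games $U$ and $G$ such that $x_1U+x_2G$ has a positive multiple $\geq0$ exactly when $x\in C$. For large $m$ the cone contains $(1,0)$ and $(m,\pm1)$. After multiplying both games by a common positive integer we therefore have $U>0$ and $-mU\leq G\leq mU$. The two sets in the definition then consist of the rationals below $\alpha$ and the rationals above $\beta$.
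\end{proof}

\section{Discussion}

For a single short game, the case of mean zero need not be left open. A gambler who follows the sign of the mean in Theorem \ref{ThmMean} accepts every sure win and rejects every sure loss. She is indifferent only to games of which some multiple is zero. For a finite table of bets, Theorem \ref{ThmDutch} restores the equivalence between coherence and non-negative expectation.

Theorem \ref{ThmUnit} shows a sharp difference between precise and imprecise prices. When two short games determine an exchange rate, the rate is rational. When they only determine an interval, its end points are restricted by nothing but computability.

Two questions remain open. Our proof of Theorem \ref{ThmMean} uses the pigeonhole principle and K\"onig's lemma, and we do not know whether the mean can be chosen computable. We also do not know exactly which cones are realized by short games when the cone is not required to lie in an orthant. Some restriction is needed in Theorem \ref{ThmCone}, because Theorem \ref{ThmMean} excludes every half-plane of irrational slope.

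\end{document}
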